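# Ideal Estimator Selection for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a procedure that combines $M$ arbitrary off-policy estimators and competes with the actual mean squared error of the best one, with leading constant $1+\varepsilon$. It uses no ordering of the biases, no variance estimates and no confidence intervals. It needs only one reference estimator with mean squared error at most $\kappa/n$, such as importance sampling. No procedure has this guarantee at every sample size. Ours has it, for every data distribution, outside $O_\varepsilon(\log\kappa\cdot\log(M\log\kappa))$ doublings of the sample size. We show that $\Omega(\log\kappa\cdot\log M)$ exceptional doublings are unavoidable, even if the leading constant is relaxed to $\sqrt\kappa$. In nonparametric problems, including contextual bandits with continuous actions, the same method removes the logarithmic price of Lepski's method and attains the leading constant of oracle tuning up to $1+\varepsilon$, outside $O((\log\log N)^4)$ of the doublings below $N$.

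## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data logged by another policy. Many estimators are available, and their errors on the same problem can differ by orders of magnitude. Choosing among them is hard because their biases cannot be observed.

Su, Srinath and Krishnamurthy (2020) addressed this problem with SLOPE, an application of Lepski's principle. SLOPE needs a list of estimators sorted by bias, with valid confidence widths sorted in the opposite order. It then competes, up to a constant, with the best error *bound* on the list. Su et al. note that the ideal guarantee would compete with the best actual error, and that their approach gives no direct bound on the mean squared error (MSE). The ordering is also restrictive: two fitted models of an environment seldom come with a known ranking of their biases.

In this paper, we determine how often the ideal guarantee can hold when there is no ordering. Suppose that importance sampling has MSE $\kappa/n$ and that a good estimator has MSE $1/n$. If two low-variance estimators differ by much less than $\sqrt{\kappa/n}$, the data may not reveal which one is right. At any fixed $n$, every procedure can therefore lose a factor of order $\kappa$. However, this hard instance is tailored to $n$. We fix the instance and count the doublings of $n$ in which a procedure falls behind. We obtain three results.

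1. **The ideal guarantee.** Our procedure, RELAY, is within a factor $1+\varepsilon$ of the best MSE outside $O_\varepsilon(\log\kappa\cdot\log(M\log\kappa))$ doublings (Theorem 2). This count covers all $n\ge1$ and is uniform over distributions. The benchmark, defined in Section 2, is the exact MSE for sample averages, down to a floor of $1/n$.
2. **A matching lower bound.** Every procedure loses a factor $\sqrt\kappa$ in $\Omega(\log\kappa\cdot\log M)$ doublings on some instance (Theorem 3). The two bounds match when $M\ge\log\kappa$. Selecting the estimate closest to importance sampling can fail in $\Omega(M\log\kappa)$ doublings.
3. **Sharp adaptation.** Any estimator that is adaptive up to logarithmic factors can serve as the reference. RELAY then matches the best tuning up to $1+\varepsilon$ in all but $O((\log\log N)^4)$ of the first $\log_2N$ doublings (Corollary 4).

Technically, the difficulty is that validating an estimator requires a better estimator. We obtain one by changing the sample size: a mediocre estimator run on a large sample can validate a good estimator run on small blocks. A candidate that passes on small blocks may still fail on a large one. If many candidates do so, they lose their weight at all later sample sizes, and this can happen only $O(\log M)$ times. Feedback taken directly from importance sampling would arrive $\log\kappa$ doublings late. We instead use a ladder of accuracy targets, each validated by the one above it, so that every rung has constant delay.

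**Related work.** Tucker and Lee (2021) weaken SLOPE's condition on the confidence widths but keep the ordering. Thomas and Brunskill (2016), Udagawa et al. (2023), Nie et al. (2024) and Cief et al. (2025) select or blend estimators using estimates of their MSE. To our knowledge, none of these methods has a guarantee against the best MSE that is uniform over distributions. Liu et al. (2025) and van der Laan et al. (2026) prove guarantees for selecting among fitted value functions or occupancy ratios. They use Bellman equations, so they do not treat estimators as black boxes.

For pointwise nonparametric estimation, a logarithmic price of adaptation is necessary in the worst case at a fixed sample size (Lepski, 1990; Brown and Low, 1996; Lepski and Spokoiny, 1997). Spokoiny and Willrich (2019) bound the price in terms of the instance, and Armstrong et al. (2023) study the fixed-sample tradeoff between an unbiased and a possibly biased estimator. Our results are consistent with the lower bounds because our exceptional sample sizes depend on the distribution.

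Several ingredients are classical. Hall (1990) tunes smoothing parameters by estimating the MSE at a smaller sample size. The counting argument comes from weighted majority (Littlestone and Warmuth, 1994) with delayed feedback (Weinberger and Ordentlich, 2002), and block medians go back to Nemirovski and Yudin (1983). Van Erven et al. (2012) also avoid a fixed-sample conflict in model selection by measuring performance across sample sizes, in their case through cumulative log loss.

## 2 Setup

We observe i.i.d. data $z_1,\dots,z_n$ from a distribution $\mathcal D$ and wish to estimate $\theta^\star=\theta(\mathcal D)\in\mathbb R$. In off-policy evaluation, the $z_i$ are logged trajectories and $\theta^\star$ is the value of the target policy.

We are given estimators $A_1,\dots,A_M$, with $M\ge2$. Each is a measurable rule that maps a dataset of any size to a real number. Write
$$R_k(n):=\mathbb E\,\big(A_k(z_{1:n})-\theta^\star\big)^2 ,$$
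and set $R_k(s):=R_k(\lceil s\rceil)$ for real $s\ge1$. We call $A_1$ the *anchor*. Nothing is assumed about the other estimators.

Our main benchmark is
$$\mathrm{OPT}(n):=\max\Big\{\frac1n,\ \min_{k}\ \max_{s\in\{1,\dots,n\}}\frac sn R_k(s)\Big\}.\tag{1}$$
The inner maximum equals $R_k(n)$ whenever $nR_k(n)$ is nondecreasing, that is, whenever the estimator improves no faster than the parametric rate. This holds for every sample average, since then $R_k(n)=\text{bias}_k^2+\text{variance}_k/n$. For such estimators,
$$\mathrm{OPT}(n)=\max\{1/n,\ \min_kR_k(n)\}.$$
The floor $1/n$ only fixes the units. By rescaling, it can be replaced with any $v/n$, at the cost of replacing $\kappa$ with $\kappa/v$ below.

A *doubling* is a set $\{n:2^j\le n<2^{j+1}\}$. A statement holds *outside $m$ doublings* if the sample sizes at which it fails are covered by $m$ such sets.

## 3 General Development

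We describe the procedure for a general family of accuracy targets, so that one theorem covers both parametric and nonparametric rates.

**Ladders and anchors.** Fix an integer $p\ge1$, and put $\eta:=1/p$ and $q:=2^\eta\le1+\eta$. For $1\le a<b\le\infty$, consider the grid of sample sizes
$$\mathcal S:=\{aq^i:i=0,1,\dots\}\cap[a,b).$$

**Assumption 1 (Ladder).** We are given $\alpha\in(0,1]$ and functions $\varphi_0,\dots,\varphi_L:\mathcal S\to(0,\infty)$, with $L\ge2$, such that for all levels $u$ and all $r\le s$ in $\mathcal S$,
$$q\le\frac{\varphi_{u+1}(s)}{\varphi_u(s)}\le q^2\quad(u<L),\qquad \Big(\frac sr\Big)^{\alpha}\le\frac{\varphi_u(r)}{\varphi_u(s)}\le\frac sr .$$

The user chooses the ladder, and the main example is $\varphi_u(s)=q^u/s$. We say that $A_k$ *meets level $u$ up to $t$* if $R_k(s)\le\varphi_u(s)$ for all $s\in\mathcal S$ with $s\le t$.

**Assumption 2 (Anchor).** There is a level $u_1\le L$, possibly unknown, that $A_1$ meets on all of $\mathcal S$.

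**The RELAY procedure.** At size $t\in\mathcal S$, the procedure uses $\lceil t\rceil$ *estimation* points and $\lceil\eta t\rceil$ separate *validation* points. The *$s$-blocks* are the consecutive disjoint blocks of $\lceil s\rceil$ validation points.

It has two constants, a power of two $B$ and a number $Q\ge B$. They depend only on $p$ and $\alpha$ and are fixed in the proof. Define
$$K:=3\sqrt B,\quad D:=\lceil\log_qL\rceil,\quad\Lambda:=Bq^D,\quad t':=t/\Lambda,\quad t'':=t'/\Lambda^{\lceil2/\alpha\rceil}.$$
With $\mu:=\eta/(4K^2)$, the prior weights are $\omega_1:=1-\mu$ and $\omega_k:=\omega_{\min}:=\mu/(M-1)$ for $k\ge2$.

Given a provisional estimate $y$ of $\theta^\star$, we score each candidate by
$$\hat\ell_k(u,r;y):=\text{the average over the $r$-blocks of }\ \min\Big\{\frac{(A_k(\text{block})-y)^2}{\varphi_u(r)},\,4K^2\Big\}.$$
A candidate is penalized for every smaller size at which it missed the target:
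$$\hat w_k(u,s;y):=\omega_k\exp\Big(-\sum_{r\in\mathcal S,\ r\le s/Q}\big(\hat\ell_k(u,r;y)-1\big)_+\Big),\qquad\hat W:=\sum_k\hat w_k .$$
On a block of $\lceil s\rceil$ points, let
$$F(u,s;y):=\sum_k\frac{\hat w_k(u,s;y)}{\hat W(u,s;y)}\ \Pi\big(A_k(\text{block})\big),$$
where $\Pi$ is the projection onto $[\,y-K\sqrt{\varphi_u(s)},\ y+K\sqrt{\varphi_u(s)}\,]$. Let $\mathrm{Refine}(u,s;y)$ be the median of $F(u,s;y)$ over the $s$-blocks.

If $t''<a$, RELAY returns the anchor's estimate. Otherwise it proceeds as follows.

1. **Descend.** Let $y_{L+1}$ be the median of $A_1$ over the $t'$-blocks. For $u=L,\dots,0$, set $y_u:=\mathrm{Refine}(u,t';y_{u+1})$.
2. **Choose a level.** Level $u$ *passes* if $\hat W(u,t'';y_{u+1})\ge\omega_{\min}e^{-1-u/L}$. Let $\hat u$ be the smallest level such that $\hat u,\dots,L$ all pass, or $\hat u:=L$ if there is none.
3. **Sharpen.** Set $y:=y_{\hat u}$. For $i=D,\dots,0$, replace $y$ by $\mathrm{Refine}\big(\min\{\hat u+i,L\},\ t/(Bq^i);\ y\big)$.
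4. **Estimate.** Return $\hat\theta(t):=F(\hat u,t;y)$, evaluated on the estimation points.

Step 1 uses many blocks, because an error high on the ladder is very costly. Step 3 then reduces the number of blocks gradually as the possible damage shrinks. It changes the level together with the block size, so that a misleading pair $(u,s)$ affects only a bounded number of sizes $t$.

**Theoretical analysis.** The general guarantee is the following. All proofs are in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix any level $u_0\le u_1$. Let $u^\star(t)$ be the smallest level $u\ge u_0$ that some candidate meets up to $t$. Then*
$$\mathbb E\,(\hat\theta(t)-\theta^\star)^2\le(1+\eta)^6\,\varphi_{u^\star(t)}(t)$$
*for all but $C\,(u_1-u_0+\log L)\log(ML)$ points $t\in\mathcal S$. The constant $C$ depends only on $p$ and $\alpha$. The procedure does not depend on $u_0$, $u_1$ or $b$.*

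The ladder $q^u/s$ gives our main result.

**Theorem 2 (The ideal guarantee).** *Let $\varepsilon>0$ and $\kappa\ge4$. There is an estimator $\hat\theta_n$, built only from $\varepsilon$, $\kappa$ and calls to $A_1,\dots,A_M$, with the following property. For every $\mathcal D$ such that $R_1(n)\le\kappa/n$ for all $n$,*
$$\mathbb E\,(\hat\theta_n-\theta^\star)^2\le(1+\varepsilon)\,\mathrm{OPT}(n)$$
*outside $C_\varepsilon\log\kappa\cdot\log(M\log\kappa)$ doublings, where $C_\varepsilon$ depends only on $\varepsilon$.*

For a fixed list of sample averages, one can match the best *eventually* by testing each against the anchor. The waiting time is unbounded, because the biases can be arbitrarily small. Theorem 2 bounds the total duration of failure, whatever the biases are. This duration cannot be shortened by accepting a much larger leading constant.

**Theorem 3 (Lower bound).** *Let $\kappa\ge2^{20}$ and $M\ge3$. There are $M$ sample averages with $R_1(n)\le\kappa/n$ on a finite family of off-policy evaluation problems, such that the following holds. For every estimator $\hat\theta_n$, some problem in the family has*
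$$\mathbb E\,(\hat\theta_n-\theta^\star)^2\ge\sqrt\kappa\cdot\mathrm{OPT}(n)$$
*at sample sizes in at least $\frac14\lfloor\log_2(M-1)\rfloor\,(\log_2\kappa-18)$ different doublings.*

The count in Theorem 1 depends on the gap between the anchor and the benchmark, and only logarithmically on the length of the ladder. This matters in nonparametric problems, where the rate is unknown but Lepski's method supplies an anchor with a small gap. To state the consequence, split the sample sizes into windows $[a_j,a_{j+1})$, where
$$a_1:=16,\qquad\log a_{j+1}:=\Big(1+\frac1{\log\log a_j}\Big)\log a_j .$$

**Corollary 4 (Sharp adaptation).** *Fix $\varepsilon>0$, $\alpha_0\in(0,1)$, an anchor $A_1$, and for each window $j$ a list of $(\log a_j)^{O(1)}$ estimators. There is an estimator $\hat\theta_n$ with the following property. Suppose that for some unknown $c>0$ and $\alpha^\star\in(\alpha_0,1)$:*

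1. *for all large $j$, some estimator on list $j$ has MSE at most $cn^{-\alpha^\star}$ for all $n\in[a_j,a_{j+1}+1]$;*
2. *$R_1(n)\le g(n)\,cn^{-\alpha^\star}$ for an unknown nondecreasing $g\ge1$ with $g(n)=n^{o(1)}$.*

*Then $\mathbb E(\hat\theta_n-\theta^\star)^2\le(1+\varepsilon)\,cn^{-\alpha^\star}$ for all $n\le N$ outside*
$$O\big((\log g(N)+\log\log N)\,(\log\log N)^3\big)$$
*doublings. If $g$ is polylogarithmic, this is $O((\log\log N)^4)$.*

The corollary does not require nested models or linear estimators. The lists are long enough to hold a grid of mesh $1/\log^2a_j$ over any fixed number of bounded tuning exponents.

## 4 Application 1: continuous contextual bandits

Let the action space be $[0,1]^d$ and let rewards lie in $[0,1]$. The logging density $\pi_{\mathrm L}(a\mid x)$ is known and at least $p_{\min}>0$. The target policy $\pi_{\mathrm T}$ is deterministic, with values in $[h_0,1-h_0]^d$. For $h\in(0,h_0]^d$, let $U_h$ be the uniform density on $\prod_i[-h_i,h_i]$. The kernel estimator of Kallus and Zhou (2018) is
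$$\hat V_h:=\frac1n\sum_{m=1}^n\frac{U_h(a_m-\pi_{\mathrm T}(x_m))\,r_m}{\pi_{\mathrm L}(a_m\mid x_m)} .$$
When $d\ge2$, the bandwidth vectors have no natural total order, so SLOPE does not apply directly.

Assume that the mean reward $f$ satisfies
$$|f(x,a)-f(x,a')|\le\sum_{i=1}^dG_i|a_i-a_i'|^{\beta_i},$$
with unknown $G_i$ and unknown $\beta_i\in[\beta_0,1]$, where $\beta_0>0$ is known. Put $\alpha^\star:=2/(2+\sum_i1/\beta_i)$. An oracle balances bias and variance with bandwidths $h_i(n)=k_i\,n^{-\alpha^\star/(2\beta_i)}$, and picks the multipliers $k_i$ to minimize the actual error on the instance at hand. Its constant is
$$c^\star:=\inf_{k\in(0,\infty)^d}\ \limsup_{n\to\infty}\ n^{\alpha^\star}\,\mathbb E\,(\hat V_{h(n)}-\theta^\star)^2<\infty .$$

**Theorem 5.** *For every $\varepsilon>0$ there is an estimator, which uses neither $(G_i)$ nor $(\beta_i)$, such that on every instance above and for every $c>c^\star$,*
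$$\mathbb E\,(\hat\theta_n-\theta^\star)^2\le(1+\varepsilon)\,c\,n^{-\alpha^\star}$$
*for all $n\le N$ outside $O((\log\log N)^4)$ doublings. The implied constant may depend on the instance, $c$ and $\varepsilon$.*

For Lipschitz rewards and $d=1$, the MSE bound of Su et al. (2020) is of order $(\log n/n)^{2/3}$ at every $n$. Theorem 5 gives $n^{-2/3}$, with nearly the oracle's constant, in all but a vanishing fraction of the doublings.

## 5 Application 2: reinforcement learning

Consider episodes of length $H\ge2$, with the return normalized to lie in $[0,1]$. Suppose that $\pi_{\mathrm T}(a\mid x)/\pi_{\mathrm L}(a\mid x)\le p_{\max}$, where $p_{\max}\ge2$. The environment need not be Markov. We take trajectory-wise importance sampling as the anchor.

The other candidates are unrestricted. They may include fitted Q evaluation with different architectures, self-normalized estimators and SLOPE itself. Partial importance weighting and doubly robust estimators whose direct models were fitted on separate data are sample averages given those models, so the benchmark (1) uses their exact MSE.

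**Theorem 6.** *In this setting, $\mathbb E(\hat\theta_n-\theta^\star)^2\le(1+\varepsilon)\,\mathrm{OPT}(n)$ can be achieved outside*
$$O_\varepsilon\big(H\log p_{\max}\cdot\log(MH\log p_{\max})\big)$$
*doublings. For $p_{\max}=2$, $M\ge H\ge20$ and fixed $\varepsilon\le1$, the smallest possible worst-case number of exceptional doublings is $\Theta(H\log M)$.*

The lower bound holds even when the other candidates are the predictions of $M-1$ models of the environment, one of which is exactly right.

## 6 Discussion

Estimator selection without any ordering of the biases is possible, against the actual MSE and with leading constant arbitrarily close to one, outside a bounded number of doublings of the sample size. We have found the order of that number when $M\ge\log\kappa$. For shorter lists, our bounds differ by at most a factor of order $\log\log\kappa$.

The guarantee does not say where the exceptional doublings are. When $\kappa$ is exponential in a long horizon, they may contain every affordable sample size, and Theorem 3 shows that their number cannot be reduced without further assumptions. The result is most informative when the anchor is already reasonably good, as in Corollary 4. Our constants are large, and we have not evaluated the procedure empirically.

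## A Proofs

### A.1 Proofs for Section 3

We begin with Theorem 1. Constants may depend on $p$ and $\alpha$ only. We take $B\ge32p$ and enlarge it at the end of the proof, in a way that depends only on $p$. The constant $Q\ge B$ is chosen after $B$, in Lemma 2. For $1\le s\le t/B$, the number of $s$-blocks is at least $\eta t/(4s)\ge8$.

The population versions of the scores and weights are
$$\ell_k(u,r):=\mathbb E\min\Big\{\frac{(A_k(z_{1:\lceil r\rceil})-\theta^\star)^2}{\varphi_u(r)},4K^2\Big\},\qquad e_k(u,r):=(\ell_k(u,r)-1)_+,$$
$$w_k(u,s):=\omega_k\exp\Big(-\sum_{r\in\mathcal S,\ r\le s/Q}e_k(u,r)\Big),\qquad W:=\sum_kw_k,\qquad\bar w_k:=\frac{w_k}W .$$
These are deterministic. The total $W(u,s)\le1$ is nondecreasing in $u$ and nonincreasing in $s$. We use three terms:

- the pair $(u,s)$ is *live* if $W(u,s)\ge e^{-3}\omega_{\min}$;
- the pair $(u,s)$ is *sound* if $\sum_k\bar w_k(u,s)\,e_k(u,s)\le\eta$;
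- a number $y$ is *admissible* for $(u,s)$ if $|y-\theta^\star|\le K\sqrt{\varphi_u(s)}$.

Every pair with $u\ge u_1$ is live and sound. Indeed, at such a level $e_1\equiv0$ and $w_1=1-\mu$, so the other candidates have normalized weight at most $\mu$, and $4K^2\mu=\eta$.

**Lemma 1.** *For each level $u$, at most $C\log M$ points $s\in\mathcal S$ make $(u,s)$ live and unsound.*

*Proof.* Suppose $(u,s)$ is unsound and $s_1\ge Qs$. Since $e^{-z}\le1-z/(8K^2)$ on $[0,4K^2]$,
$$W(u,s_1)\le\sum_kw_k(u,s)\,e^{-e_k(u,s)}\le\Big(1-\frac\eta{8K^2}\Big)W(u,s).$$
So a sequence of live, unsound sizes with consecutive ratios at least $Q$ has length at most $1+(8K^2/\eta)(3+\log(1/\omega_{\min}))$. Choosing such a sequence greedily covers all live, unsound sizes by that many intervals $[s,Qs)$. Each interval has a bounded number of grid points. ∎

The next lemma estimates the weights without a union bound over the candidates.

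**Lemma 2.** *Let $\zeta:=\eta/(32K^2)$, and let $Q$ be large enough. Fix a level $u$ and grid points $s\le s_1\le t$, and put $\rho:=(s/s_1)^{\alpha/2}$. Outside an event of probability at most $2e^{-Bt/s_1}$, determined by the validation points, every $y$ admissible for $(u,s_1)$ satisfies*
$$\sum_k|\hat w_k(u,s;y)-w_k(u,s)|\le4\zeta\rho\,W(u,s).$$

*Proof.* All sums over $r$ run over grid points $r\le s/Q$. Let
$$\Delta_k:=\sum_r|\hat\ell_k(u,r;\theta^\star)-\ell_k(u,r)| .$$
The map $z\mapsto\min\{z^2,4K^2\}$ is $4K$-Lipschitz. Hence, by Assumption 1, an admissible $y$ satisfies
$$\Big|\log\frac{\hat w_k}{w_k}\Big|\le\Delta_k+\sum_r\frac{4K|y-\theta^\star|}{\sqrt{\varphi_u(r)}}\le\Delta_k+4K^2\sum_r\Big(\frac r{s_1}\Big)^{\alpha/2}\le\Delta_k+\zeta\rho .$$
The last step holds for large $Q$, because the geometric sum is $O(Q^{-\alpha/2}\rho)$.

Consider the norm $\|X\|_{\psi_2}:=\inf\{\tau>0:\mathbb E\,e^{X^2/\tau^2}\le2\}$. By Hoeffding's inequality, the term of $\Delta_k$ with index $r$ has norm $O(K^2\sqrt{r/t})$. The triangle inequality gives $\|\Delta_k\|_{\psi_2}=O(K^2\sqrt{s/(Qt)})$. Since $\rho\ge\sqrt{s/s_1}$, for large $Q$ this is at most
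$$\tau:=\zeta\rho\sqrt{s_1/(Bt)}\le1 .$$

For $\tau\le1$, the function $\Psi(z):=\exp((\log z)^2/\tau^2)$ is increasing and convex on $[1,\infty)$. Jensen's inequality gives $\mathbb E\,\Psi(\sum_k\bar w_ke^{\Delta_k})\le2$. By Markov's inequality, $\sum_k\bar w_ke^{\Delta_k}\le e^{\zeta\rho}$ except with probability $2e^{-\zeta^2\rho^2/\tau^2}=2e^{-Bt/s_1}$. In that case,
$$\sum_k|\hat w_k-w_k|\le\sum_kw_k\big(e^{\Delta_k+\zeta\rho}-1\big)\le(e^{2\zeta\rho}-1)W\le4\zeta\rho W.\qquad∎$$

**Lemma 3.** *Let $(u,s)$ be sound. The following statements hold simultaneously for all $y$ admissible for $(u,s)$, outside events determined by the validation points.*

*(a) If $s\le t/B$, then $|\mathrm{Refine}(u,s;y)-\theta^\star|\le3\sqrt{\varphi_u(s)}$, except with probability $3e^{-\eta t/(32s)}$.*

*(b) If $s=t$, then $F(u,t;y)$, evaluated on the estimation points, has MSE at most $(1+2\eta)\varphi_u(t)$ conditionally on the validation points, except with probability $2e^{-B}$.*

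*Proof.* Work on the event of Lemma 2 with $s_1=s$. The normalized weights then differ from $\bar w$ by at most $8\zeta$ in $\ell_1$. For admissible $y$, the projection interval contains $\theta^\star$, so $(\Pi(z)-\theta^\star)^2\le\min\{(z-\theta^\star)^2,4K^2\varphi_u(s)\}$. By convexity and $32K^2\zeta=\eta$, on every block,
$$\frac{(F-\theta^\star)^2}{\varphi_u(s)}\le X+\eta,\qquad X:=\sum_k\bar w_k\min\Big\{\frac{(A_k(\text{block})-\theta^\star)^2}{\varphi_u(s)},4K^2\Big\}.$$
The variable $X$ depends only on its own block, and soundness gives $\mathbb EX\le1+\eta$. This proves (b).

For (a), note that $\mathbb P(X>8)\le1/4$. By Hoeffding's inequality, more than half of the $J\ge\eta t/(4s)$ blocks have $X\le8$, except with probability $e^{-J/8}$. On these blocks $|F-\theta^\star|\le3\sqrt{\varphi_u(s)}$, so the median satisfies the same bound. ∎

Both lemmas are uniform in $y$, so they apply when $y$ is computed from the same validation points.

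**Proof of Theorem 1.** We define a deterministic exceptional set and then follow the procedure at a size outside it. We repeatedly use the fact that $F(u,s;y)$ and $\mathrm{Refine}(u,s;y)$ always lie within $K\sqrt{\varphi_u(s)}$ of $y$.

*The exceptional set.* Let
$$D':=\big\lceil\log_q\big((L+D+3)^2K^2q^{2D}\Lambda\big)\big\rceil=O(\log L),\qquad u_-:=\max\{0,u_0-D'\}.$$
When $t''\ge a$, let $u^\circ(t)$ be the smallest level $u\ge u_-$ with
$$W(u,t'')\ge\omega_{\min}\,e^{-1-(u+1/2)/L}.\tag{2}$$
A candidate that meets level $u^\star(t)$ up to $t$ retains its prior weight at that level, so $u^\circ(t)\le u^\star(t)$. The function $u^\circ$ is nondecreasing, because $W$ is nonincreasing in the size.

Call $t$ *exceptional* if $t''<a$, or if one of the following holds for some level $u_-\le u<u_1$:

1. $(u,t'')$ is live but $(u,t)$ is not;
2. $(u,s)$ is live and unsound for a grid point $s$ among
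$$t',\qquad t,\qquad t\,q^{u^\circ(t)-u}/B,\qquad t\,q^{u^\circ(t)+1-u}/B .$$

There are $O(\log L)$ sizes with $t''<a$. For each $u$, condition 1 holds for at most $\log_q(t/t'')=O(\log L)$ sizes. Each of the four expressions in condition 2 is strictly increasing in $t$, so by Lemma 1 that condition holds for $O(\log M)$ sizes. There are at most $u_1-u_0+D'$ relevant levels, which gives the count in the theorem.

Now fix a non-exceptional $t$, and write $u^\circ:=u^\circ(t)$ and $\varphi^\star:=\varphi_{u^\star(t)}(t)$. By (2), each level $u\ge u^\circ$ is live at $t''$. It is therefore live at $t$, and so at every smaller size. It follows that $(u,t')$ is sound for all $u\ge u^\circ$. It also follows that every pair used in steps 3 and 4 is sound if $\hat u\in\{u^\circ,u^\circ+1\}$.

*Steps 1 and 2.* Let $\mathcal E$ be the intersection of the following events:

- $|y_{L+1}-\theta^\star|\le2\sqrt{\varphi_L(t')}$;
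- the conclusion of Lemma 3(a) for $(u,t')$, at every level $u\ge u^\circ$;
- the conclusion of Lemma 2 with $(s,s_1)=(t'',t')$, at every level.

The first fails with probability at most $e^{-\eta\Lambda/32}$, by the inequalities of Chebyshev and Hoeffding. Hence
$$\mathbb P(\mathcal E^c)\le6(L+1)\,e^{-\eta\Lambda/32}.$$

Since $3q\le K$, induction down the ladder shows that on $\mathcal E$,
$$|y_u-\theta^\star|\le3\sqrt{\varphi_u(t')}\qquad\text{for }u^\circ\le u\le L,\tag{3}$$
and that $y_{u+1}$ is admissible for $(u,t')$ at every level $u\ge u^\circ-1$. At these levels Lemma 2 applies with $\rho\le1/\Lambda\le1/L$, so
$$\big|\log\hat W(u,t'';y_{u+1})-\log W(u,t'')\big|<\frac1{2L}.$$
Compare (2) with the threshold in step 2. Every level $u\ge u^\circ+1$ passes, and if $u^\circ>u_-$ then level $u^\circ-1$ fails. On $\mathcal E$ there are thus two cases: $\hat u<u^\circ=u_-$, or $\hat u\in\{u^\circ,u^\circ+1\}$.

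*The case $\hat u<u^\circ=u_-$.* Here $u_->0$, so $u_-=u_0-D'$. The output is obtained from $y_{u_-}$ by at most $L+D+2$ moves, each of length at most $Kq^D\sqrt{\varphi_{u_-}(t')}$. By (3) and the choice of $D'$,
$$(\hat\theta(t)-\theta^\star)^2\le(L+D+3)^2K^2q^{2D}\Lambda\,\varphi_{u_-}(t)\le\varphi_{u_0}(t)\le\varphi^\star .$$

*The case $\hat u=v\in\{u^\circ,u^\circ+1\}$.* Here $\varphi_v(t)\le q^2\varphi^\star$. Let $\psi_i:=\varphi_{\min\{v+i,L\}}(t/(Bq^i))$ be the target in round $i$ of step 3. Assumption 1 gives
$$\varphi_v(t)\le\psi_0\le B\varphi_v(t),\qquad\psi_i\le\psi_{i+1}\le q^3\psi_i,\qquad\psi_D\ge\varphi_v(t').$$
By (3), the input to round $D$ is admissible. If the input to a round is admissible and its event from Lemma 3(a) holds, then its output is admissible for the next round, since $3q^{3/2}\le K$. The output of round $0$ is likewise admissible for step 4, since $K=3\sqrt B$. So if all these events and the event of Lemma 3(b) hold, the conditional MSE is at most $(1+2\eta)q^2\varphi^\star$.

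Suppose instead that the first failure is in round $i$. The input to that round is admissible, and $i+2$ moves of length at most $K\sqrt{\psi_i}$ remain. The squared error is then at most
$$(i+3)^2K^2\psi_i\le9B^2(i+3)^2q^{3i}\varphi_v(t).$$
If only the event for step 4 fails, the squared error is at most $4K^2\varphi_v(t)=36B\varphi_v(t)$. Summing over both values of $v$, these failures add at most
$$2q^2\varphi^\star\Big(72Be^{-B}+27B^2\sum_{i\ge0}(i+3)^2q^{3i}e^{-\eta Bq^i/32}\Big)$$
to the MSE. This is at most $\eta q^2\varphi^\star$ when $B$ is large enough.

*The event $\mathcal E^c$.* The estimate $y_{L+1}$ is a median of $J\ge8$ independent estimates, each with MSE at most $\varphi_L(t')$. So $\mathbb P\big(|y_{L+1}-\theta^\star|>z\sqrt{\varphi_L(t')}\big)\le(2/z)^J$, and the fourth moment of its error is at most a universal constant times $\varphi_L(t')^2$. The output is always within $(L+D+3)K\sqrt{\varphi_L(t')}$ of $y_{L+1}$, and $\varphi_L(t')\le\Lambda4^L\varphi^\star$. By Cauchy–Schwarz, for a universal constant $C_0$,
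$$\mathbb E\big[(\hat\theta(t)-\theta^\star)^2\mathbf 1_{\mathcal E^c}\big]\le C_0(L+D+3)^2K^2\Lambda\,4^L\sqrt{L+1}\;e^{-\eta\Lambda/64}\,\varphi^\star .$$
We have $D\le pL$ and $BL\le\Lambda\le2BL$. So for large $B$, the right side is at most $\eta\varphi^\star$, uniformly in $L\ge2$.

Adding the contributions, the MSE is at most $(1+4\eta)q^2\varphi^\star\le(1+\eta)^6\varphi^\star$. ∎

**Proof of Theorem 2.** Choose $p$ with $(1+\eta)^{10}\le1+\varepsilon$. Apply Theorem 1 with
$$a=1,\quad b=\infty,\quad\alpha=1,\quad\varphi_u(s)=q^u/s,\quad u_0=0,\quad u_1=L=\lceil\log_q\kappa\rceil .$$
For $n<2p+2$, return the anchor's estimate. Otherwise run RELAY at the largest grid point $t$ with $(1+\eta)t+2\le n$. This uses at most $n$ points, and $t\ge n/(1+\eta)^3$. Each grid point serves sample sizes in at most two doublings.

Let $v:=n\,\mathrm{OPT}(n)\in[1,\kappa]$. The minimizing candidate in (1) has $R_k(s)\le v/s$ for all grid points $s\le t$. Hence $u^\star(t)\le\lceil\log_qv\rceil$, and
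$$\varphi_{u^\star(t)}(t)\le qv/t\le(1+\eta)^4\,\mathrm{OPT}(n).$$
The number of exceptional grid points is $O(L\log(ML))=O_\varepsilon(\log\kappa\cdot\log(M\log\kappa))$. ∎

**Proof of Theorem 3.** The logging policy takes the target's action with probability $1/\kappa$. That action has a Bernoulli$(\theta^\star)$ reward, and the other action has reward zero. The anchor is importance sampling, which is unbiased and has variance at most $\kappa/n$.

Let $J:=\lfloor\log_2(M-1)\rfloor$. The possible values of $\theta^\star$ are
$$\theta_\sigma:=\frac12+\sum_{j=1}^J\sigma_j\kappa^{-j}\in\Big[\frac12,\frac34\Big],\qquad\sigma\in\{0,1\}^J .$$
The other candidates are these $2^J$ constants, repeated if necessary. One of them is exact, so $\mathrm{OPT}(n)=1/n$.

Consider the disjoint intervals
$$I_j:=\big[16\kappa^{2j+1/2},\ \kappa^{2j+1}/12\big],\qquad j=1,\dots,J.$$
Each contains at least $\frac12\log_2\kappa-9$ powers of two. Let $n\in I_j$, and let $\sigma,\sigma'$ differ only in coordinate $j$. The Kullback–Leibler divergence between the two laws of the data is at most $6n\kappa^{-2j-1}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So under one of the two laws, the error is at least $\kappa^{-j}/2$ with probability at least $1/4$. Under that law the MSE is at least $\kappa^{-2j}/16\ge\sqrt\kappa/n$.

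Each power of two in $\bigcup_jI_j$ is therefore bad for at least half of the vectors $\sigma$. By averaging, some $\sigma$ has at least $\frac J2(\frac12\log_2\kappa-9)$ bad powers of two. ∎

*Remark (validating directly against the anchor).* In the same bandit problem, let $\theta^\star=1/2$, and let the constant candidates be $1/2$ and $1/2+\kappa^{-j}$ for $j\le M-2$. Consider the rule that returns the constant closest to the anchor's estimate. For $n\in I_j$, the anchor's standard deviation exceeds $\kappa^{-j}$. By the Berry–Esseen theorem, the anchor exceeds $1/2+\kappa^{-j}$ with probability at least $1/8$, and the rule then errs by at least $\kappa^{-j}$. It thus loses a factor $\sqrt\kappa$ on every $I_j$, which is $\Omega(M\log\kappa)$ doublings.

**Proof of Corollary 4.** Choose $p$ with $(1+\eta)^{12}\le1+\varepsilon$. In window $j$, use the anchor together with list $j$, the grid starting at $a_j$, and the ladder
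$$\varphi_u(s):=s^{-1+u\delta},\qquad\delta:=\frac{\log q}{\log a_j},\qquad L:=\lfloor(1-\alpha_0)/\delta\rfloor .$$
Since $a_{j+1}\le a_j^2$, Assumption 1 holds with $\alpha=\alpha_0$ once $L\ge2$. In the finitely many earlier windows, return the anchor's estimate. Given $n$, choose $t$ from the union of the grids as in the proof of Theorem 2. Again $t\ge n/(1+\eta)^3$ for large $n$.

Let $\nu_j:=\log\log a_j$, and let $u_0$ be the smallest level with $\varphi_{u_0}(s)\ge cs^{-\alpha^\star}$ throughout window $j$. This condition reads
$$u_0\delta\ge1-\alpha^\star+\frac{\log c}{\log s}.$$
Over the window, the right side varies by at most $|\log c|/(\nu_j\log a_j)$. So for large $j$, the level $u_0$ exists, $u_0\delta=1-\alpha^\star+o(1)$, and
$$\varphi_{u_0}(s)\le q^2e^{2|\log c|/\nu_j}\,cs^{-\alpha^\star}\le(1+\eta)^3cs^{-\alpha^\star}.$$

Apply Theorem 1 with $b:=\min\{a_{j+1},N\}$ and $u_1:=u_0+\lceil\log_qg(\lceil b\rceil)\rceil$. The anchor meets level $u_1$. For large $j$ we have $u_1\le L$, because $\alpha^\star>\alpha_0$ and $g(n)=n^{o(1)}$. By the first hypothesis, $u^\star(t)=u_0$. Thus the MSE is at most $(1+\eta)^{12}cn^{-\alpha^\star}$, except at
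$$O\big((\log g(N)+\log\log N)\log\log N\big)$$
grid points of the window.

Finally, $\nu_{j+1}-\nu_j=\log(1+1/\nu_j)\ge1/(2\nu_j)$, so $\nu_{j+1}^2\ge\nu_j^2+1$. There are therefore $O((\log\log N)^2)$ windows below $N$. The initial windows contribute a constant. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 5.** We verify the hypotheses of Corollary 4 with $\alpha_0:=1/(2+d/\beta_0)$. Note that $\alpha_0<\alpha^\star\le2/3$.

Write $V_h:=\mathbb E\hat V_h$, $|h|:=\prod_i2h_i$ and $b(h):=\sum_iG_ih_i^{\beta_i}$. We have $V_h=\mathbb E f\big(x,\pi_{\mathrm T}(x)+(h_i\xi_i)_{i\le d}\big)$, with $\xi$ uniform on $[-1,1]^d$. Therefore
$$|V_h-\theta^\star|\le b(h),\qquad|V_h-V_{h'}|\le\sum_iG_i|h_i-h_i'|^{\beta_i}.\tag{4}$$
For the oracle's bandwidths, $b(h)^2$ and $1/(n|h|)$ are both $O(n^{-\alpha^\star})$.

*The anchor.* We use the comparison rule of Goldenshluger and Lepski (2011). Let $\mathcal H$ contain the vectors whose coordinates have the form $h_02^{-m}$, for integers $0\le m\le\log_2n$. The summands of $\hat V_h$ and their second moments are at most $1/(p_{\min}|h|)$. By Bernstein's inequality, for $n\ge2$, with probability at least $1-1/n$, every $h\in\mathcal H$ satisfies
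$$|\hat V_h-V_h|\le\mathrm{cnf}(h):=C\Big(\sqrt{\frac{\log n}{n|h|}}+\frac{\log n}{n|h|}\Big),$$
where $C$ depends only on $d$ and $p_{\min}$. With $\vee$ denoting the coordinatewise maximum, let $\hat h\in\mathcal H$ minimize
$$T(h):=\max_{h'\in\mathcal H}\big(|\hat V_{h'}-\hat V_{h\vee h'}|-2\,\mathrm{cnf}(h')\big)_++2\,\mathrm{cnf}(h).$$
On the event above, (4) gives $T(h)\le b(h)+2\,\mathrm{cnf}(h)$. Passing through $\hat V_{h\vee\hat h}$ gives $|\hat V_{\hat h}-\hat V_h|\le T(h)+T(\hat h)\le2T(h)$. Thus
$$|\hat V_{\hat h}-\theta^\star|\le3b(h)+5\,\mathrm{cnf}(h)\qquad\text{for all }h\in\mathcal H .$$
Let $A_1$ be $\hat V_{\hat h}$ clipped to $[0,1]$. Its MSE is $O(n^{-\alpha^\star}\log n)$, which verifies the second hypothesis with a logarithmic $g$.

*The lists.* List $j$ contains the kernel estimators with bandwidths $h'_i(n)=\min\{h_0,n^{-\lambda_i}\}$, where $\lambda$ ranges over a grid of mesh $1/\log^2a_j$ in $[0,1]^d$. It has $O(\log^{2d}a_j)$ members.

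Pick multipliers $k$ whose limit superior in the definition of $c^\star$ is less than $c$, and let $h(n)$ be the corresponding bandwidths. The exponents $\alpha^\star/(2\beta_i)$ lie in $(0,1)$. So for large $j$, some grid point has each $\lambda_i$ within $1/\log^2a_j$ of
$$\frac{\alpha^\star}{2\beta_i}-\frac{\log k_i}{\log a_j}.$$
Since $\log a_{j+1}/\log a_j\to1$, we get $h_i'(n)/h_i(n)\to1$ uniformly for $n\in[a_j,a_{j+1}+1]$. In particular, $\|U_h-U_{h'}\|_2^2=o(1/|h|)$. By (4),
$$\mathbb E\,(\hat V_{h'}-\hat V_h)^2\le(V_{h'}-V_h)^2+\frac{\|U_h-U_{h'}\|_2^2}{n\,p_{\min}}=o(n^{-\alpha^\star}).$$
Hence $\hat V_{h'(n)}$ has MSE at most $cn^{-\alpha^\star}$ throughout the window for large $j$, which is the first hypothesis. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 6.** The importance weight of a trajectory has mean one and is at most $p_{\max}^H$. The weighted return is therefore unbiased and has second moment at most $p_{\max}^H$. Theorem 2 with $\kappa=p_{\max}^H$ gives the upper bound.

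For the lower bound, take two actions, uniform logging, and a target policy that always plays the first action. The state records whether all actions so far have been the first action. The return is Bernoulli$(\theta^\star)$ if this holds after $H$ steps, and zero otherwise. This is the problem in the proof of Theorem 3 with $\kappa=2^H$, since the remaining information in a trajectory does not depend on $\theta^\star$. Each constant $\theta_\sigma$ is the value predicted by one model of the environment. Theorem 3 gives $\Omega(H\log M)$ exceptional doublings, which matches the upper bound when $M\ge H$. ∎
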